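# Finitely Axiomatized Logics between the Walley–Fine Axioms and Upper Probability Are 2EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability in the logic of upper probabilities is NP-complete, but the axioms of that logic relate unboundedly many events. The classical axioms of interval-valued probability relate only three: upper values are subadditive, and lower values are superadditive. We show that the logic of these two axioms is 2EXPTIME-complete, and that no finite repair helps. Every system that proves them, is sound for upper probabilities, and adds finitely many axiom schemes (and no inference rules) to propositional and linear reasoning is 2EXPTIME-hard. In every such system, some theorems of size polynomial in $n$ need $2^{2^n-O(1)}$ axiom instances to prove. When the state space is listed explicitly, inference from the two axioms is EXPTIME-complete.

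## 1 INTRODUCTION

There are two traditional ways to attach intervals of probability to events. One starts from a set of probability measures and takes its upper and lower envelopes. The other imposes a few axioms directly on the endpoints: for disjoint events, the upper endpoint is subadditive and the lower endpoint is superadditive. Axioms of this kind go back to Good [1962] and Suppes [1974]. We call these two the *Walley–Fine axioms*, after their role in [Walley and Fine 1982].

The two approaches license different inferences. Suppose a bag holds red, blue, yellow, and white marbles, and any two of the first three colors together make up at most 20% of it. Adding the three bounds shows that at most 30% of the marbles are not white. The Walley–Fine axioms give only 40%. A further axiom, relating four events, repairs this example, and other examples call for other axioms.

Halpern and Pucella [2001] studied this gap in the language of Fagin, Halpern, and Megiddo [1990]. They showed that the usual inclusion-exclusion properties of upper probabilities follow from the Walley–Fine axioms (their Property (6)), and that these axioms are incomplete. They obtained a complete system $\mathbf{AX}^{up}$ from an infinite family of covering inequalities due to Anger and Lembcke [1985], and proved that satisfiability is NP-complete.

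One might hope to give up completeness in exchange for a short list of axioms, and still have a usable logic. In this paper we show that this is impossible for any list that proves the Walley–Fine axioms. Modus ponens is the only inference rule throughout.

- The logic of the Walley–Fine axioms is 2EXPTIME-complete. So is the logic obtained from $\mathbf{AX}^{up}$ by allowing only covers with at most $m$ sets, for each $m\ge2$.
- Every system that proves the Walley–Fine axioms, is sound for upper probabilities, and has finitely many axiom schemes is 2EXPTIME-hard. It is enough that each axiom about uncertainty mention a bounded number of events.
- In each such system, some inferences need doubly exponentially many axiom instances, although they follow from a single covering inequality.

By the time hierarchy theorem, these incomplete logics are unconditionally harder than the complete one.

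The idea is as follows. An event whose probability is known exactly can be attached to a disjoint event, or removed from a larger one, with no loss of information. A chain of such events acts as a wire, which carries a bound about an arbitrary subset of an exponentially large space. The Walley–Fine axioms act as gates, and the resulting circuit simulates an alternating Turing machine. The difficulty is to show that additional axioms, about which we know almost nothing, create no shortcuts. An axiom that mentions $k$ events misses a link of every wire longer than $k$. We satisfy it with probability measures that break each wire at such a link.

The closest earlier complexity result that we know is due to Bhaskar and Kumar [2018]. On an explicit space, they show that extendibility to a monotone subadditive function is coNP-complete, while extendibility to a fractionally subadditive function is decidable in polynomial time. Papamarcou and Fine [1986] study Walley–Fine functions that are compatible with no probability measure, and Studený and Kratochvíl [2022] identify the irredundant inequalities for exact games, of which lower probabilities are a special case. Local consistency is also known to be EXPTIME-complete in constraint satisfaction and resolution [Kolaitis and Panttaja 2003; Berkholz 2012]. There the width is part of the input, and each fixed width is tractable. Here width three is already hard.

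Section 2 introduces the classes of set functions, and Section 3 their logics. Section 4 contains the main construction. We derive the complexity results in Section 5 and the bound on proofs in Section 6.

## 2 APPROXIMATING UPPER PROBABILITY MEASURES

Let $\Sigma$ be an algebra of subsets of $\Omega$. By a *set function* we mean a map $v:\Sigma\to[0,1]$ with $v(\emptyset)=0$ and $v(\Omega)=1$. Its *conjugate* is $v_*(E)=1-v(\Omega\setminus E)$. It is an *upper probability* if $v(E)=\sup\{\mu(E):\mu\in\mathcal P\}$ for some set $\mathcal P$ of finitely additive probability measures. It *avoids sure loss* if $\mu\le v$ for some probability measure $\mu$.

Anger and Lembcke [1985] proved that $v$ is an upper probability iff it has the following property.

**Cover.** For all natural numbers $m,n,c$, if $1_{E_1}+\dots+1_{E_m}\ge c+n1_E$, then $v(E_1)+\dots+v(E_m)\ge c+nv(E)$.

We call $v$ a *Walley–Fine function* if, for all disjoint $E$ and $F$,

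$$v(E\cup F)\le v(E)+v(F),\qquad v_*(E\cup F)\ge v_*(E)+v_*(F).$$

Both inequalities are cases of **Cover** with $m=2$. The second makes $v_*$ and $v$ monotone, so the first extends to overlapping events. Taking complements gives, for all $E$ and $F$,

$$v_*(E\setminus F)\ge v_*(E)-v(F).\tag{1}$$

To treat all bounded axioms at once, we use a weakening of coherence in the spirit of [Walley 1991, Appendix B]. Let $\mathcal E\subseteq\Sigma$ be closed under complements. Say that $v$ is *$k$-coherent on $\mathcal E$* if, for any $k$ events of $\mathcal E$, some upper probability agrees with $v$ on those events. We omit "on $\mathcal E$" when $\mathcal E=\Sigma$. Every 3-coherent function is a Walley–Fine function, and every $k$-coherent function satisfies **Cover** for $m<k$.

**Lemma 2.1:** *Let $\Omega$ be finite. Then $v$ is $k$-coherent on $\mathcal E$ iff, for all $E_1,\dots,E_k\in\mathcal E$, there is a probability measure $\mu'$ with $\mu'(E_1)=v_*(E_1)$ and $\mu'(E_j)\ge v_*(E_j)$ for all $j$.*

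**Proof:** Given $k$ events, apply the condition to their complements, putting each first in turn. The upper envelope of the resulting $k$ measures agrees with $v$ on the given events. Conversely, suppose the upper envelope of $\mathcal P$ agrees with $v$ on the complements of the $E_j$. Choose $\mu'$ in the closure of $\mathcal P$ to minimize the probability of $E_1$. ∎

## 3 THE LOGICS

We use the language of [Halpern and Pucella 2001]. A *formula* is a Boolean combination of inequalities

$$a_1l(\varphi_1)+\dots+a_ml(\varphi_m)\ge c,$$

where the $\varphi_j$ are propositional formulas. In decision problems, coefficients are rationals written in binary. We write $l_*(\varphi)$ for $1-l(\neg\varphi)$. The *width* of a formula is the number of distinct terms $l(\varphi)$ in it. An *inference* is a formula of the form

$$l(\varphi_1)\le c_1\wedge\dots\wedge l(\varphi_m)\le c_m\ \Rightarrow\ l(\varphi)\le c.$$

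A *structure* is a tuple $(\Omega,\Sigma,v,\pi)$, where $v$ is a set function and $\pi$ gives each state a truth assignment. We require the set $[\![\varphi]\!]$ of states satisfying $\varphi$ to be in $\Sigma$, and interpret $l(\varphi)$ as $v([\![\varphi]\!])$. A structure inherits the adjectives that apply to $v$.

The base system $\mathbf{AX}^0$ has modus ponens and the following axioms, which hold in every structure:

- all instances of propositional tautologies, and of valid Boolean combinations of linear inequalities;
- $l(\mathit{false})=0$, $l(\mathit{true})=1$, and $0\le l(\varphi)\le1$;
- $l(\varphi)=l(\psi)$, for propositionally equivalent $\varphi$ and $\psi$.

The system $\mathbf{AX}^{up}$ adds the counterpart of **Cover**:

**L4.** $l(\varphi_1)+\dots+l(\varphi_m)-n\,l(\varphi)\ge c$, provided that every truth assignment satisfies at least $c$ of the $\varphi_j$, and every assignment satisfying $\varphi$ satisfies at least $n+c$ of them.

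We call the instances with $n=0$ *sure-loss axioms*. They hold in every structure that avoids sure loss. Let $\mathbf{AX}^{up}_m$ be $\mathbf{AX}^0$ together with the instances of **L4** that list at most $m$ formulas $\varphi_j$. Finally, $\mathbf{AX}^{wf}$ adds to $\mathbf{AX}^0$ the schemes

**WF1.** $l(\varphi)\le l(\varphi\wedge\psi)+l(\varphi\wedge\neg\psi)$,

**WF2.** $l_*(\varphi)\ge l_*(\varphi\wedge\psi)+l_*(\varphi\wedge\neg\psi)$.

**Proposition 3.1:** *$\mathbf{AX}^{wf}$ is sound and complete for Walley–Fine structures. $\mathbf{AX}^{up}_m$ is sound and complete for structures that satisfy* **Cover** *for lists of at most $m$ sets.*

**Proof:** Soundness is immediate. For completeness we follow Halpern and Pucella. Let $f$ be valid in the relevant class. Choose one representative of each equivalence class of propositional formulas over the primitive propositions of $f$, and rewrite everything with these representatives. Let $g$ be the conjunction of the axioms about $l$ over the representatives. There are finitely many, if we take $n=0$ in **L4** when $\varphi$ is unsatisfiable. An assignment of reals to terms that satisfies $g$ is a set function of the relevant class on the space of truth assignments, so it satisfies $f$. Thus $g\Rightarrow f$ is an instance of a valid formula about linear inequalities. ∎

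An *approximation of width $k$* is a system obtained by adding axioms to $\mathbf{AX}^0$ such that

1. every added axiom is valid in upper probability structures;
2. every added axiom has width at most $k$ or is a sure-loss axiom; and
3. all instances of **WF1** and **WF2** are provable.

An *axiom scheme* is the set of substitution instances of one formula. Substitution does not increase width. So adding finitely many schemes that satisfy 1 and 3 always gives an approximation of some width. The definition also allows infinitely many schemes and arbitrary side conditions.

**Lemma 3.2:** *Consider a proof in an approximation of width $k$, and a structure that avoids sure loss. Suppose the structure is $k$-coherent on a family containing every event mentioned in those added axioms of the proof that have width at most $k$. Then the conclusion of the proof holds in the structure.*

**Proof:** Each added axiom of width at most $k$ has the same truth value as in some upper probability structure, so it is true. The remaining axioms are true, and modus ponens preserves truth. ∎

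## 4 BUILDING LOCALLY COHERENT STRUCTURES

We first describe a simple device for computing with sets. We then show that the Walley–Fine axioms carry out its computations, and that $k$-coherence cannot derive a result for which there is a suitable certificate of failure.

A *set grammar* over a finite set $U$ has finitely many nonterminals and finitely many rules of the forms below, where $K\subseteq U$. The nonterminal $q$ is the *head* of the rule. The middle column defines inductively the sets that a nonterminal *generates*.

| Rule | $q$ generates | Inequality of the rule |
|---|---|---|
| $q\to K$ | $K$ | $\eta\le\nu(K)$ |
| $q\to q'\setminus K$ | $D'\setminus K$, if $q'$ generates $D'$ | $\eta\le\eta'-\nu(K)$ |
| $q\to q'\sqcup q''$ | $D'\cup D''$, if $q'$ and $q''$ generate disjoint sets $D'$ and $D''$ | $\eta\le\eta'+\eta''$ |

A family $\mathcal D\subseteq2^U$ is *admissible* if it contains $\emptyset$ and the sets $K$ of the rules, and is closed under complements in $U$. Fix such a family. Only the case $\mathcal D=2^U$ is needed before Section 6.

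A *pair* $(\nu,\eta)$ consists of a nonnegative measure $\nu$ on $U$ and a real number $\eta$. Given a finite set $W_q$ of pairs for each nonterminal $q$, define, for $D\subseteq U$,

$$d_q(D)=\max\bigl(\{0\}\cup\{\eta-\nu(D):(\nu,\eta)\in W_q\}\bigr).$$

A pair $(\nu,\eta)$ *fits* $q$ if $\eta-\nu(D)\le d_q(D)$ for all $D\in\mathcal D$. The sets $W_q$ form a *certificate* if the following holds for every rule with head $q$ and every $(\nu,\eta)\in W_q$: the inequality of the rule is satisfied by some $\eta'$ and $\eta''$ such that $(\nu,\eta')$ fits $q'$ and $(\nu,\eta'')$ fits $q''$. (Ignore $\eta'$ or $\eta''$ if the rule does not mention it.)

The members of $W_q$ fit $q$, and so does every pair with $\eta\le0$. Let $\nu_B$ be the counting measure on $U\setminus B$. Then

$$d_q(B)\ge\lambda\ge0\quad\text{implies that}\quad(\lambda\nu_B,\lambda)\text{ fits }q.\tag{2}$$

Indeed, if $D\subseteq B$ then $d_q(D)\ge d_q(B)\ge\lambda$, and otherwise $\nu_B(D)\ge1$.

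**The space.** Fix $k\ge3$. We build a graph from the grammar. Each nonterminal $q$ has a vertex $x_q$, its *hub*. For each occurrence of $q$ in a rule of the second or third form, there is a fresh path from $x_q$ to a new vertex. The path is a *wire*, its edges are *links*, and its far end is the *port* of the occurrence. The hub and the vertices of these wires *belong to* $q$. They are *even* or *odd* according to their distance from the hub along the wire.

Give each wire $k+1$ or $k+2$ links, so that

- in a rule $q\to q'\setminus K$, the head port is even and the other port is odd;
- in a rule $q\to q'\sqcup q''$, the head port is odd and the other two are even.

Finally, join the ports of each such rule pairwise. The resulting clique is the *gate* of the rule. No link lies in a triangle, so every clique with at least two vertices is a link or a subset of a gate.

Let $C$ be the set of independent sets of the graph that have at most two vertices. Our state space $\Omega$ is the disjoint union of $C$ and $U$, with all subsets measurable. Let $\mu$ be the uniform distribution on $C$, so that $\mu(U)=0$. For a vertex $x$ and a clique $Q$, put

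$$X_x=\{I\in C:x\in I\},\qquad R_Q=C\setminus\bigcup_{x\in Q}X_x.$$

Let $A_x=X_x$ if $x$ is even, and $A_x=C\setminus X_x$ if $x$ is odd. The events $X_x$ of a clique are disjoint. Each link or gate $Q$ has exactly one odd vertex $y$, so we have a disjoint union

$$A_y=R_Q\ \cup\bigcup_{x\in Q\setminus\{y\}}A_x.\tag{3}$$

We impose the following bounds on a set function $v$.

**A1.** For each link $Q$: $\ v_*(R_Q)\ge\mu(R_Q)$ and $v(R_Q)\le\mu(R_Q)$.

**A2.** For each rule $q\to K$: $\ v_*(A_{x_q}\cup K)\ge\mu(A_{x_q})$.

**A3.** For the gate $Q$ of each rule $q\to q'\setminus K$: $\ v(R_Q\cup K)\le\mu(R_Q)$.

**A4.** For the gate $Q$ of each rule $q\to q'\sqcup q''$: $\ v_*(R_Q)\ge\mu(R_Q)$.

**Proposition 4.1:** *If a Walley–Fine function $v$ satisfies* **A1–A4** *and $q$ generates $D$, then $v_*(A_{x_q}\cup D)\ge\mu(A_{x_q})$.*

**Proof:** Say that $D$ *holds at* $x$ if $v_*(A_x\cup D)\ge\mu(A_x)$. Consider a link with even end $x$ and odd end $y$, and use (3) and **A1**. If $D$ holds at $x$, then it holds at $y$ by superadditivity. If it holds at $y$, then it holds at $x$ by (1). Hence a set that holds at one vertex belonging to $q$ holds at all of them.

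Now use induction on the generation of $D$. A rule $q\to K$ is covered by **A2**. For $q\to q'\setminus K$, with head port $x$ and other port $y$, we have

$$(A_y\cup D')\setminus(R_Q\cup K)=A_x\cup(D'\setminus K),$$

and we apply (1) and **A3**. For $q\to q'\sqcup q''$, with head port $y$ and other ports $x'$ and $x''$, the event $A_y\cup D'\cup D''$ is the disjoint union of $R_Q$, $A_{x'}\cup D'$, and $A_{x''}\cup D''$. We apply superadditivity and **A4**. ∎

For the other direction we must assign a value to every event. Call $E\subseteq\Omega$ *simple* if its indicator, restricted to $C$, has the form $c_0+\sum_xc_x1_{X_x}$. Evaluating at $\emptyset$ and at the singletons shows that the coefficients are unique. The *support* of $E$ is $\{x:c_x\ne0\}$.

**Lemma 4.2:** *The support $Q$ of a simple event $E$ is a clique, and $E\cap C$ is $R_Q$ or $C\setminus R_Q$.*

**Proof:** Evaluating at $\emptyset$ and at $\{x\}$ gives $c_0\in\{0,1\}$ and $c_x=1-2c_0$ for $x\in Q$. If two vertices $x,y\in Q$ were nonadjacent, the value at $\{x,y\}$ would be $2$ or $-1$. So $Q$ is a clique, and $E\cap C$ is $R_Q$ if $c_0=1$ and $C\setminus R_Q$ if $c_0=0$. ∎

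The next theorem is the main technical result. Like the four-state example of Halpern and Pucella, it perturbs an upper probability (here just $\mu$) by a small amount. Pasting small algebras so that every cycle is long is an idea familiar from quantum logic [Greechie 1971].

**Theorem 4.3:** *Suppose that a certificate is given for an admissible family $\mathcal D$, and let $\mathcal E=\{E\subseteq\Omega:E\cap U\in\mathcal D\}$. There are $\epsilon>0$ and a set function $v\ge\mu$ that is $k$-coherent on $\mathcal E$, satisfies* **A1–A4**, *and has*

$$v_*(A_{x_q}\cup D)=\mu(A_{x_q})-\epsilon\,d_q(D)$$

*for every nonterminal $q$ and every $D\in\mathcal D$.*

**Proof:** We define a function $\delta\le0$ on $\mathcal E$ and take $v_*=\mu+\epsilon\delta$ there.

*Step 1: perturbations.* Let $\nu$ be a nonnegative measure on $U$, and let a number $\eta_x$ be given for each vertex $x$. There is a unique signed measure $z$ on $\Omega$ that agrees with $\nu$ on $U$, gives mass zero to each two-element member of $C$, and satisfies

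$$z(C)=-\nu(U),\qquad z(A_x)=-\eta_x\quad\text{for all }x.$$

These equations determine the mass of each $\{x\}$, and then that of $\emptyset$. We call $z$ the *perturbation* defined by $\nu$ and the $\eta_x$. It is linear in these data and has total mass zero. If $E$ is simple, $z(E)$ depends only on $\nu$ and on the $\eta_x$ with $x$ in the support of $E$. By (3), a link or gate $Q$ with odd vertex $y$ has

$$z(R_Q)=\sum_{x\in Q\setminus\{y\}}\eta_x-\eta_y.\tag{4}$$

*Step 2: settings.* Fix the numbers $\eta'$ and $\eta''$ whose existence the certificate asserts. Let $\kappa>0$ bound all the finitely many values $\nu(U)$, $|\eta|$, $|\eta'|$, and $|\eta''|$ that occur in the certificate. A pair $(\nu,\eta)$ is *allowed* for $q$ if $\nu(U)\le\kappa$ and

$$-2\kappa\le\eta-\nu(D)\le d_q(D)\quad\text{for all }D\in\mathcal D.$$

A pair that fits $q$ and has $\nu(U)\le\kappa$ and $\eta\ge-\kappa$ is allowed. Taking $D=\emptyset$ shows that allowed pairs have $|\eta|\le2\kappa$.

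A *unit* is a single hub or a gate. A *setting* of a unit consists of a measure $\nu$ and a number $\eta_x$ for each of its vertices, such that each $(\nu,\eta_x)$ is allowed for the nonterminal to which $x$ belongs. For a gate, we also require the inequality of its rule. The settings of a unit form a compact set containing zero.

Let $x$ be a vertex of a unit, belonging to $q$. We need three facts.

(i) *Every $\nu$ with $\nu(U)\le\kappa$ occurs in a setting of the unit.* At a hub, use the number $0$. At a gate, put $-\kappa$ on the head port and $0$ on the others.

(ii) *Some setting has $\nu=0$ and $\eta_x=-2\kappa$.* Put $-2\kappa$ on $x$ and on the head port, if there is one, and $0$ elsewhere.

(iii) *For each $D\in\mathcal D$, some setting has $\eta_x-\nu(D)=d_q(D)$.* If $d_q(D)=0$, use zero. Otherwise take $(\nu,\eta_x)\in W_q$ attaining $d_q(D)$, and note that $\eta_x>0$. If $x$ is a hub, this is a setting. If $x$ is a head port, the certificate supplies the other numbers. If $x$ is another port, put $-\kappa$ on the head port and $0$ on any remaining port.

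*Step 3: the definition of $\delta$.* Let $E\in\mathcal E$ and $D=E\cap U$. By Lemma 4.2 there are three cases.

First, $E$ may be simple with support that is empty, a link $Q$, or a single vertex $x$ belonging to some $q$. Then $\delta(E)$ is given by the following table. The middle column is the value of a perturbation on $E$, provided that, if the support is a link, its two ends carry the same number.

| $E\cap C$ | $z(E)$ | $\delta(E)$ |
|---|---|---|
| $\emptyset$ or $R_Q$ | $\nu(D)$ | $0$ |
| $C$ or $C\setminus R_Q$ | $-\nu(U\setminus D)$ | $0$ if $D=U$, and $-\kappa$ otherwise |
| $A_x$ | $\nu(D)-\eta_x$ | $-d_q(D)$ |
| $C\setminus A_x$ | $\eta_x-\nu(U\setminus D)$ | $-2\kappa$ |

Second, $E$ may be simple with support consisting of at least two vertices of a gate. A setting of that gate determines $z(E)$. Let $\delta(E)$ be the minimum of $z(E)$ over these settings.

Third, $E$ may fail to be simple. Let $Y$ be the closed unit ball of the space of signed measures concentrated on $C$ that give value zero to $C$ and to each $X_x$. Members of $Y$ vanish on simple events. By linear algebra, $\min_{\zeta\in Y}\zeta(E)<0$ for every other event. Put

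$$\delta(E)=\beta\min_{\zeta\in Y}\zeta(E).$$

Here $\beta$ is a single constant, so large that $\delta(E)\le z(E)$ for every nonsimple $E\in\mathcal E$ and every perturbation $z$ with $\nu(U)\le\kappa$ and all $|\eta_x|\le2\kappa$. It exists because these perturbations form a bounded set.

In all three cases $\delta(E)\le0$.

*Step 4: any $k$ events can be matched.* Given $E_1,\dots,E_k\in\mathcal E$, we find a signed measure $z$ of total mass zero, nonnegative on $U$, with

$$z(E_1)=\delta(E_1),\qquad z(E_j)\ge\delta(E_j)\quad\text{for all }j.\tag{5}$$

If $E_1$ is not simple, take $z=\beta\zeta$, where $\zeta\in Y$ minimizes $\zeta(E_1)$. For nonsimple $E_j$, (5) follows from the definition of $\delta$. For simple $E_j$, we have $z(E_j)=0\ge\delta(E_j)$.

Suppose that $E_1$ is simple. Every wire has more than $k$ links, so it has a link that is not the support of any $E_j$. Delete one such link from each wire. Each vertex is now connected by surviving links to exactly one hub or port, its *anchor*, which belongs to the same nonterminal.

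Choose one unit and a setting of it as follows.

- If $E_1$ falls under the second case of Step 3, take a minimizing setting of its gate.
- If the support of $E_1$ is one vertex, apply (ii) or (iii) to the anchor of that vertex, so as to attain the value in the table.
- If the support is empty or a link, apply (i) to any unit. Take $\nu=0$ if $\delta(E_1)=0$. Otherwise let $\nu$ put mass $\kappa$ on one point of $U\setminus E_1$.

By (i), every other unit has a setting with the same $\nu$. Choose these settings, give each vertex the number of its anchor, and let $z$ be the resulting perturbation.

Every link that is the support of some $E_j$ has survived, so its ends carry the same number and the table applies. Hence $z(E_1)=\delta(E_1)$. Each pair $(\nu,\eta_x)$ is allowed for the nonterminal of $x$, which gives $z(E_j)\ge\delta(E_j)$ for events in the table. (The last row uses $U\setminus D\in\mathcal D$.) For events of the second case, the inequality holds because every gate has a setting. For nonsimple events, it holds by the choice of $\beta$. This proves (5).

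*Step 5: the set function.* The signed measures in Step 4 form a bounded set, and $\mu$ is positive on each point of $C$. So there is an $\epsilon>0$ for which every $\mu+\epsilon z$ is a probability measure. Define $v_*=\mu+\epsilon\delta$ on $\mathcal E$, and $v_*=\mu$ elsewhere. Each value $v_*(E)$ is the probability of $E$ under some measure, so $v_*$ and its conjugate $v$ are set functions. Since $\delta\le0$, we have $v\ge\mu$. By (5) and Lemma 2.1, $v$ is $k$-coherent on $\mathcal E$. The third row of the table gives the formula in the statement.

It remains to check the bounds. **A1** follows from the first two rows of the table. **A2** holds because the inequality of a rule $q\to K$ gives $d_q(K)=0$. By (4), every setting of a gate in **A3** has

$$z(R_Q\cup K)=\eta-\eta'+\nu(K)\le0,$$

so $\delta$ vanishes on the complement of $R_Q\cup K$. Every setting of a gate in **A4** has $z(R_Q)=\eta'+\eta''-\eta\ge0$, so $\delta(R_Q)=0$. ∎

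## 5 THE DECISION PROBLEM

We now encode alternating computation by a set grammar. It is convenient to present the computation as a game.

A *cellular game* has a finite alphabet $\Gamma$, a symbol $\top\in\Gamma$, and four maps $\gamma_{e,u}:\Gamma^3\to\Gamma$, for $e,u\in\{1,2\}$. Let $N=2^n$. A *configuration* is a word $\sigma\in\Gamma^{\mathbb Z_N}$. Its four successors are given by

$$\sigma^{e,u}_t=\gamma_{e,u}(\sigma_{t-1},\sigma_t,\sigma_{t+1}).$$

The *winning* configurations form the least set that contains $\top^N$ and contains $\sigma$ whenever, for some $e$, it contains both $\sigma^{e,1}$ and $\sigma^{e,2}$.

A one-tape alternating Turing machine with binary branching gives such a game in the usual way. A cell holds a tape letter, together with the state if the cell is scanned. Existential states branch on $e$, and universal states on $u$. A cell becomes $\top$ if it holds the accepting state or if its neighborhood contains $\top$. Rejecting configurations stay fixed. When $N$ exceeds the space used, the initial configuration is winning iff the machine accepts. Alternating exponential space is 2EXPTIME, and alternating polynomial space is EXPTIME [Chandra, Kozen, and Stockmeyer 1981].

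**The grammar.** Fix a game, and let

$$U=\mathbb Z_3\times\mathbb Z_N\times\{-1,0,1\}\times\Gamma.$$

A point $(i,t,j,a)$ names a track $i$, a cell $t$, one of three copies $j$ of that cell, and a symbol $a$. Let $U_i$ be track $i$. For a configuration $\sigma$, put

$$[\sigma]_i=\{(i,t,j,\sigma_t):t\in\mathbb Z_N,\ -1\le j\le1\},\qquad B_i(\sigma)=[\sigma]_i\cup(U\setminus U_i).$$

Fix a track $i$ and a choice $e$. We suppress them in the notation for the next few objects. The *owner* of a point $(i',t,j,a)$ is $t-j$ if $i'=i$, and $t$ otherwise. For $1\le h\le n$ and $b\in\{0,1\}$, let $H_{h,b}$ be the set of points whose owner has $h$th bit $b$. For $\mathbf a=(a_{-1},a_0,a_1)\in\Gamma^3$, let

$$K_{\mathbf a}=\{(i,t,j,a_j)\}\ \cup\ \{(i+u,t,j,a):u\in\{1,2\},\ a\ne\gamma_{e,u}(\mathbf a)\},$$

where $t$ and $j$ range freely. A map $\theta:\mathbb Z_N\to\Gamma^3$ defines a *selection* $S_\theta\subseteq U$: a point with owner $t$ is in $S_\theta$ iff it is in $K_{\theta(t)}$. For $\theta(t)=(\sigma_{t-1},\sigma_t,\sigma_{t+1})$, the selection is

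$$T_\sigma=[\sigma]_i\ \cup\bigcup_{u=1,2}\bigl(U_{i+u}\setminus[\sigma^{e,u}]_{i+u}\bigr).\tag{6}$$

*The only selection contained in $B_i(\sigma)$ is $T_\sigma$.* Indeed, $S_\theta$ contains $(i,t+j,j,\theta(t)_j)$ for all $t$ and $j$, so $S_\theta\subseteq B_i(\sigma)$ forces $\theta(t)_j=\sigma_{t+j}$.

The grammar has nonterminals $g_i$ and $p_i$ for each track, and a separate copy of $s_h$, $s_{h,b}$, and $r$ for each pair $(i,e)$. Its rules are

$$
\begin{aligned}
s_0&\to K_{\mathbf a}\quad(\mathbf a\in\Gamma^3), &\qquad p_i&\to g_{i+1}\sqcup g_{i+2},\\
s_{h,b}&\to s_{h-1}\setminus H_{h,b}, & r&\to s_n\sqcup p_i,\\
s_h&\to s_{h,0}\sqcup s_{h,1}, & g_i&\to r\setminus(U\setminus U_i),\\
&& g_i&\to[\top^N]_i.
\end{aligned}
$$

There are $O(n)$ rules. By induction on $h$, the nonterminal $s_h$ generates exactly the selections $S_\theta$ for which $\theta(t)$ depends only on the first $h$ bits of $t$. In particular, $s_n$ generates all selections and nothing else.

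**Lemma 5.1:** *If $\sigma$ is winning, then $g_i$ generates $[\sigma]_i$ for each $i$.*

**Proof:** The last rule covers $\top^N$. Suppose the claim holds for $\sigma^{e,1}$ and $\sigma^{e,2}$. Then $p_i$ generates $[\sigma^{e,1}]_{i+1}\cup[\sigma^{e,2}]_{i+2}$. By (6), this set is disjoint from $T_\sigma$, and their union is $B_i(\sigma)$. So $r$ generates $B_i(\sigma)$, and $g_i$ generates $[\sigma]_i$. ∎

Fix an admissible family $\mathcal D$. A set $L$ of configurations *absorbs* a configuration $\tau$ if, for each track $i$ and each $D\in\mathcal D$ with $D\subseteq B_i(\tau)$, some $\sigma\in L$ has $D\subseteq B_i(\sigma)$. Call $L$ a *trap* if $\top^N\notin L$ and, for all $\sigma\in L$ and all $e$, it absorbs $\sigma^{e,1}$ or $\sigma^{e,2}$. Every set absorbs its own members, so the configurations that are not winning form a trap.

**Lemma 5.2:** *For every trap $L$, there is a certificate with $d_{g_0}([\sigma]_0)=1$ for all $\sigma\in L$.*

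**Proof:** Let $\Lambda=|U|$. Let $s$ be one of the nonterminals $s_h$ or $s_{h,b}$. Call a set *$s$-free* if it contains no set generated by $s$. Let $W_s$ consist of the pairs $(\Lambda\nu_B,\Lambda)$ for the maximal $s$-free sets $B$. Then $d_s(D)=\Lambda$ for every $s$-free $D$. We check such a pair against each rule with head $s$.

- For $s_0\to K_{\mathbf a}$, we have $K_{\mathbf a}\not\subseteq B$, so $\Lambda\le\Lambda\nu_B(K_{\mathbf a})$.
- For $s_{h,b}\to s_{h-1}\setminus H_{h,b}$, maximality gives $H_{h,b}\subseteq B$, so $\nu_B(H_{h,b})=0$. Also $B$ is $s_{h-1}$-free. By (2), we can take $\eta'=\Lambda$.
- For $s_h\to s_{h,0}\sqcup s_{h,1}$, sets generated by the two nonterminals on the right are always disjoint. So $B$ is free for one of them. By (2), we can give that one the number $\Lambda$ and the other $0$.

Let $\rho_\sigma$ be the counting measure on $T_\sigma$ plus $\Lambda\nu_{B_i(\sigma)}$. For the remaining nonterminals, put

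$$
\begin{aligned}
W_{g_i}&=\{(\nu_{B_i(\sigma)},1):\sigma\in L\},\\
W_{p_i}&=W_{g_{i+1}}\cup W_{g_{i+2}},\\
W_r&=\{(\rho_\sigma,|T_\sigma|+1):\sigma\in L\}.
\end{aligned}
$$

The rule for $p_i$ is satisfied by giving $1$ to the nonterminal from which the pair came and $0$ to the other. The rule $g_i\to[\top^N]_i$ is satisfied because $[\top^N]_i\not\subseteq B_i(\sigma)$ for $\sigma\in L$.

For $g_i\to r\setminus(U\setminus U_i)$, let $B=B_i(\sigma)$. Then $\nu_B(U\setminus U_i)=0$. Also $\rho_\sigma(B)=|T_\sigma|$, so $d_r(B)\ge1$. By (2), we can take $\eta'=1$.

For $r\to s_n\sqcup p_i$, take $\eta'=|T_\sigma|$ and $\eta''=1$. We must check that both pairs fit. Let $D\in\mathcal D$.

If $D$ contains no selection, then $d_{s_n}(D)=\Lambda\ge|T_\sigma|$. Otherwise $D$ contains $T_\sigma$ or a point outside $B_i(\sigma)$, and in either case $\rho_\sigma(D)\ge|T_\sigma|$. So $(\rho_\sigma,|T_\sigma|)$ fits $s_n$.

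If $D$ meets $T_\sigma$, then $\rho_\sigma(D)\ge1$. Otherwise (6) gives $D\subseteq B_{i+u}(\sigma^{e,u})$ for both values of $u$. Since $L$ absorbs one of these two successors, $d_{p_i}(D)=1$. So $(\rho_\sigma,1)$ fits $p_i$.

Finally, $[\sigma]_0\subseteq B_0(\sigma)$ gives $d_{g_0}([\sigma]_0)=1$ for $\sigma\in L$. ∎

**The formula.** Build $\Omega=C\cup U$ from this grammar as in Section 4. The graph has $O(kn)$ vertices and edges, so $|C|=O(k^2n^2)$ and there are $O(kn)$ bounds in **A1–A4**.

Encode states by truth assignments to $O(n+\log k)$ primitive propositions. Use one bit to distinguish $C$ from $U$, one field for a member of $C$, and one field for each coordinate of $U$. Decode meaningless assignments as a fixed member of $C$. For $E\subseteq\Omega$, let $\varphi_E$ define the assignments that decode to a member of $E$. Let $\pi$ give each state one assignment that decodes to it, with all other primitive propositions false.

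For the events in **A1–A4**, we can construct $\varphi_E$ in time polynomial in $k$ and $n$. Subsets of $C$ can be listed. The sets $K_{\mathbf a}$, $U_i$, and $[\top^N]_i$ do not depend on the coordinate $t$. The sets $H_{h,b}$ need only one bit of $t$, $t-1$, or $t+1$.

For a configuration $\sigma$, let $f_{k,\sigma}$ be the formula saying that **A1–A4** imply

$$v_*(A_{x_{g_0}}\cup[\sigma]_0)\ge\mu(A_{x_{g_0}}),$$

with $l(\varphi_E)$ written for $v(E)$. A lower bound on $v_*$ is an upper bound on $v$ at the complement, so $f_{k,\sigma}$ is an inference. It has polynomial size if $\sigma$ is constant outside polynomially many cells.

**Theorem 5.3:** *Let $\mathcal L$ be a language in 2EXPTIME. From a word $w$ and a number $k\ge3$, one can compute, in time polynomial in $|w|$ and $k$, an inference $f$ such that*

*(a) if $w\in\mathcal L$, then $f$ is provable in $\mathbf{AX}^{wf}$;*

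*(b) if $w\notin\mathcal L$, then $f$ is false in a finite $k$-coherent structure that avoids sure loss.*

**Proof:** Take the game of an alternating exponential-space machine for $\mathcal L$, with $n$ polynomial in $|w|$. Let $\sigma$ be the initial configuration on $w$, and let $f=f_{k,\sigma}$.

Suppose $\sigma$ is winning. In any structure, $E\mapsto[\![\varphi_E]\!]$ is a Boolean homomorphism. So a Walley–Fine structure induces a Walley–Fine function on $\Omega$. By Lemma 5.1 and Proposition 4.1, $f$ holds in the structure. By Proposition 3.1, $f$ is provable.

Suppose $\sigma$ is not winning. Take $\mathcal D=2^U$, and apply Lemma 5.2 to the set of configurations that are not winning. Theorem 4.3 gives a $k$-coherent $v\ge\mu$ that satisfies the premises of $f$ and violates its conclusion. The required structure is $(\Omega,2^\Omega,v,\pi)$. ∎

**Corollary 5.4:** *For every $k$ and every approximation of width $k$, provability is 2EXPTIME-hard, even for inferences. In particular, this holds for every extension of $\mathbf{AX}^{wf}$ by finitely many axiom schemes that are sound for upper probabilities.*

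**Proof:** We may assume $k\ge3$. In case (a) of Theorem 5.3, the system proves $f$. In case (b) it does not, by Lemma 3.2. ∎

Thus no logic between $\mathbf{AX}^{wf}$ and $\mathbf{AX}^{up}$ that is decidable in exponential time can be axiomatized over $\mathbf{AX}^0$ by axioms of bounded width.

For the natural classes, the lower bound is tight. We also consider the *explicit inference problem* for a class. Here a finite space and all events are given as lists of states. The question is whether every function in the class that satisfies given bounds $v(E_j)\le c_j$ also satisfies $v(E)\le c$. For upper probabilities this is a linear program of polynomial size.

**Theorem 5.5:** *Consider any one of the following classes, with or without the requirement of avoiding sure loss:*

- *the Walley–Fine functions;*
- *the functions satisfying* **Cover** *for lists of at most $m$ sets, for a fixed $m\ge2$;*
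- *the $k$-coherent functions, for a fixed $k\ge3$.*

*Satisfiability and validity over the class are 2EXPTIME-complete. Its explicit inference problem is EXPTIME-complete.*

**Proof:** Each class consists of Walley–Fine functions. Each contains, for some $k$, all $k$-coherent functions that avoid sure loss. So Theorem 5.3 gives hardness of validity, and hence of satisfiability, since 2EXPTIME is closed under complement. For the explicit problem, use the same construction with an alternating polynomial-space machine. Then $N$ is polynomial in $|w|$, and so is $|\Omega|$.

For the upper bounds, observe that on a space with $z$ states each class is described by a linear system of size $2^{O(z)}$, with one variable for each event. For $k$-coherence, add variables for the measure that Lemma 2.1 requires for each list of events. For avoiding sure loss, add variables for one more measure. Linear programming then solves the explicit problem in exponential time.

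Each class is preserved when a set function is pushed forward along a map of state spaces. So to decide satisfiability of $f$, we may use the space of truth assignments to its primitive propositions, which has at most $2^{|f|}$ states. Try every assignment of truth values to the inequalities in $f$ that makes $f$ true, and solve the resulting system of strict and weak linear inequalities. This takes doubly exponential time. ∎

Both Walley–Fine axioms matter for these bounds.

**Proposition 5.6:** *Satisfiability is in $\Sigma_3^p$ over monotone subadditive functions, and also over functions whose conjugate is superadditive.*

**Proof:** Let $E_1,\dots,E_m$ be the sets of truth assignments mentioned in the formula, together with the empty set and the whole space. Consider values $c_j\in[0,1]$, equal to $0$ and $1$ on these last two sets.

As in [Bhaskar and Kumar 2018], the values extend to a monotone subadditive function iff $c_i\le\sum_{j\in J}c_j$ whenever $E_i\subseteq\bigcup_{j\in J}E_j$. An extension gives each event the cost of its cheapest cover. For the second class, pass to complements and conjugate values. These extend to a superadditive function iff $c_i\ge\sum_{j\in J}c_j$ whenever the $E_j$, $j\in J$, are disjoint subsets of $E_i$. An extension gives each event the value of its best packing.

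In both cases there are polynomially many variables and all coefficients have polynomial size. So if the formula is satisfiable, suitable $c_j$ of polynomial size exist. Guess them and check the formula. Then check that, for all $i$ and $J$, either the inequality holds or some truth assignment refutes its side condition. ∎

## 6 THE LENGTH OF PROOFS

Hardness of finding proofs does not by itself show that proofs are long. We obtain a direct bound by taking $\mathcal D$ to consist of the sets that a given proof mentions.

**Theorem 6.1:** *Fix $k\ge3$. There are inferences $f_n$, of size polynomial in $n$, such that*

*(a) $f_n$ is provable in $\mathbf{AX}^{wf}$;*

*(b) $f_n$ is provable from $\mathbf{AX}^0$ and a single instance of* **L4***;*

*(c) every proof of $f_n$ in an approximation of width $k$ uses at least $2^{2^n-O(1)}$ added axioms.*

**Proof:** Consider a deterministic machine on a cyclic tape of $N=2^n$ cells. It starts on a marker, with zeros in the other cells, and repeatedly increments the binary counter in those cells. It accepts when a carry reaches the marker. In its game, all four successors coincide. The run $\sigma_0,\dots,\sigma_T$ first reaches $\top^N$ at a time $T\ge2^{N-1}$. Let $f_n=f_{k,\sigma_0}$. Part (a) follows as in Theorem 5.3.

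For (b), write $f_n$ as $\bigwedge_jl(\varphi_j)\le c_j\Rightarrow l(\varphi)\le c$. It holds for all probability measures, and $\mu$ satisfies its premises. Linear programming duality gives rationals $\lambda_j\ge0$ and $\lambda$ with

$$1_\varphi\le\lambda+\sum_j\lambda_j1_{\varphi_j},\qquad\lambda+\sum_j\lambda_jc_j\le c.$$

Clear denominators in the first inequality, representing a positive $\lambda$ by copies of *true*. This gives an instance of **L4**, possibly with many repetitions, from which $f_n$ follows by linear reasoning.

For (c), suppose a proof uses $J$ added axioms of width at most $k$. Interpret the propositional formulas of these axioms and of $f_n$ in $(\Omega,\pi)$. Let $\mathcal D$ be the least admissible family containing the intersections of the resulting events with $U$. Then $|\mathcal D|\le2kJ+O(kn)$.

Suppose that $3|\mathcal D|<T$. For each track $i$ and each $D\in\mathcal D$, mark the first time $t$, if any, at which $D\subseteq B_i(\sigma_t)$. Some time $t\in\{1,\dots,T\}$ is unmarked. Then $L=\{\sigma_0,\dots,\sigma_{t-1}\}$ absorbs $\sigma_t$, and so is a trap.

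Lemma 5.2 and Theorem 4.3 now give a structure that falsifies $f_n$, avoids sure loss, and is $k$-coherent on a family containing all events of the $J$ axioms. This contradicts Lemma 3.2. Hence $3|\mathcal D|\ge2^{N-1}$, which gives $J\ge2^{2^n-O(1)}$. ∎

## 7 CONCLUSION

The complexity of reasoning about probability intervals is far from monotone in the strength of the axioms. With monotonicity and either Walley–Fine axiom alone, satisfiability lies in the polynomial hierarchy. With both, it is 2EXPTIME-complete. It remains 2EXPTIME-hard after adding any sound axioms of bounded width, even together with all sure-loss axioms. With all the covering inequalities, it falls to NP.

Halpern and Pucella conjectured that one general result lies behind their theorems and the corresponding ones for probability and belief functions. Our results constrain such an explanation. Having linear axioms that are sound for upper probabilities, and a convex class of models, is not enough for membership in NP.

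Two questions remain. Our countermodels violate the conclusion of an inference by a very small amount, and we do not know whether it is equally hard to approximate the best derivable bound to within a constant. Also, we allowed additional axioms but no additional inference rules. It would be interesting to know which finite sets of rules, particularly rules that introduce fresh propositions, avoid these lower bounds.
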